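\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Lg}{\mathbf{L}}
\newcommand{\Alt}{\mathbf{Alt}_{1}}
\newcommand{\DAlt}{\mathbf{DAlt}_{1}}
\newcommand{\FOR}{\mathbf{FOR}}
\newcommand{\win}{\mathtt{win}}
\newcommand{\sh}{\mathtt{sh}}
\newcommand{\rk}{\mathtt{rk}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gen}{\preccurlyeq}
\title{About the unification types of all normal extensions of $\Alt$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A unifier of a formula in a logic is a substitution that turns the formula into a theorem. A unifiable formula is unitary, finitary or infinitary according to the size of its minimal complete sets of unifiers, and it is nullary if it has no such set. Balbiani, Gencer, Rostamigiv and Tinchev have shown that elementary unification is unitary in $\Alt+\square^{d}\bot$. We determine the unification type of every consistent normal extension $\Lg$ of $\Alt$, with and without constants. If $\Lg$ is tabular then all unifiable formulas are unitary. If not, then a fixed formula with one variable and no constants is nullary. This settles the elementary unification type of $\Alt+\lozenge\top$. Moreover, for each such $\Lg$, tabular or not, no formula is infinitary and the type of a given formula is computable.
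\end{abstract}

\section{Introduction}

To unify a formula $\varphi$ in a propositional logic is to find a substitution that sends $\varphi$ to a theorem. A set of unifiers of $\varphi$ is complete when every unifier of $\varphi$ is an instance of one of its members. A unifiable formula is unitary, finitary or infinitary when it has a minimal complete set of unifiers that is, respectively, a singleton, a larger finite set or an infinite set. It is nullary when it has no minimal complete set~\cite{BGh}. A logic is unitary if all its unifiable formulas are, and nullary if one of them is. These notions apply to elementary unification, where any atom may be replaced, and to unification with constants, where some atoms are kept fixed.

Transitive modal logics such as $\mathbf{K4}$ and $\mathbf{S4}$ are finitary~\cite{Ghi}, whereas $\mathbf{K}$ is nullary~\cite{Jer}. The logics $\mathbf{K}+\square^{d}\bot$ for $d\geq2$ are finitary~\cite{BGRT23}; Lukashov~\cite{Luk} has recently reproved this through projective formulas and described their admissible rules. Dzik, Kost and Wojtylak~\cite{DKW} have characterized the locally tabular modal logics with finitary unification, and have shown that a tabular logic may be nullary.

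This paper is about the normal extensions of $\Alt=\mathbf{K}+(\lozenge x\rightarrow\square x)$, the logic of deterministic frames. Balbiani and Tinchev~\cite{BT} have proved that $\Alt$ is nullary. Balbiani, Gencer, Rostamigiv and Tinchev~\cite{BGRT20,BGRT23} have proved that $\Alt+\square^{d}\bot$ is unitary for elementary unification, for all $d\geq2$. In Question~2 of~\cite{BGRT20} they ask what happens to these logics when constants are allowed.

Another important extension is $\DAlt=\Alt+\lozenge\top$, the ``next'' fragment of linear temporal logic. The full temporal logic is unitary for elementary unification~\cite{BR}. As noted in~\cite{BGRT20}, the argument of~\cite{BGe} can be adapted to show that $\DAlt$ is nullary when constants are allowed. Its elementary unification type is Question~4 of~\cite{BGRT20}. Van Gool, Marti and Sweering have shown that unifiability with constants is decidable in $\DAlt$; see~\cite{vG}.

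We classify all consistent normal extensions $\Lg$ of $\Alt$. The following statements hold both with and without constants (Proposition~\ref{main}).\footnote{As in~\cite{BGRT20}, substitutions are compared only on the variables of the problem. See~\cite{BF} for the role of this convention.}
\begin{itemize}
\item If $\Lg$ is tabular, or equivalently $\Lg\not\subseteq\DAlt$, then $\Lg$ is unitary.
\item If $\Lg$ is not tabular then the following formula is nullary in $\Lg$:
\[
\varphi_{0}=\neg\bigl(x_{1}\wedge\lozenge(\neg x_{1}\wedge\lozenge x_{1})\bigr)\wedge\neg\bigl(\neg x_{1}\wedge\lozenge(x_{1}\wedge\lozenge\neg x_{1})\bigr).
\]
\item No formula is infinitary in $\Lg$. For fixed $\Lg$, one can compute the type of a formula, compute a minimal complete set of unifiers when there is one, and decide admissibility of rules.
\end{itemize}
The first item contains the main theorem of~\cite{BGRT20} and answers the part of Question~2 that concerns $\Alt+\square^{d}\bot$. The second answers Question~4. Behind the last two items is an exact criterion (Proposition~\ref{criterion}): in $\Alt$ and $\DAlt$, the type of a formula is read off finitely many pursuit games on finite graphs.

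Several tools come from earlier work. Substitutions are treated as morphisms between sets of words, as in~\cite{BGRT20}; compare the de Bruijn graphs of~\cite{vG}. Our complete sets in $\Alt$ and $\DAlt$ consist of projective unifiers of stronger formulas, in the spirit of Ghilardi~\cite{Ghi}. The game is a directed and labelled form of the cop and robber game~\cite{NW}. It characterizes certain retracts of one-sided full shifts; for retracts of full shifts over groups, see~\cite{PS}. The test in Section~\ref{sec:test} is modelled on the work reported in~\cite{vG}. It is needed only for the statements about computability.

\section{Preliminaries}

This section fixes the notation for words and preorders. It also states a combinatorial fact (Proposition~\ref{markers}) that is not needed before Section~\ref{sec:test}.

A \emph{word} is a finite or infinite sequence $u=u_{0}u_{1}\ldots$ of letters. Its length is $|u|$ and the empty word is $\eps$. We write $u|j$ for the prefix of $u$ of length $\min(j,|u|)$, and $su$ for $u$ without its first letter, with $s\eps=\eps$. The words $s^{j}u$, $j\in\N$, are the \emph{tails} of $u$. A word $u$ has \emph{period} $p\geq1$ if $u_{i}=u_{i+p}$ whenever $i+p<|u|$. A function on words is \emph{local} if, for some $N$, its value at $u$ depends only on $u|N$. A set of words is local if its characteristic function is. Every function on a finite set of words is local.

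A word $u$ with finitely many tails has a \emph{shape} $\sh(u)=(t,p)$. If $u$ is finite, its shape is $(|u|,0)$. If $u$ is infinite, $t$ is least such that $s^{t}u$ has a period, and $p$ is the least period of $s^{t}u$. In both cases $u$ has $t+p$ nonempty tails. Two words have the same shape iff they have the same length and satisfy the same equations $s^{i}u=s^{j}u$.

The following is a form of Krieger's marker lemma~\cite{Kri}. The Appendix recalls its proof.

\begin{proposition}\label{markers}
Let $C$ be a finite alphabet and $N\geq2$. There are $D\geq N$ and a local set $Z$ of nonempty words over $C$ such that for all words $u$:
\begin{enumerate}
\item if $u\in Z$, $s^{j}u\in Z$ and $j>0$, then $j\geq N$;
\item if $|u|\geq2D+2N$ and $s^{j}u\notin Z$ for all $j<2N$, then $(s^{D+N}u)|2N$ has a period smaller than $N$.
\end{enumerate}
\end{proposition}

A subset $\Sigma$ of a preordered set $(P,\gen)$ is \emph{complete} if for each $b\in P$ there is $a\in\Sigma$ with $a\gen b$. A complete set is minimal under inclusion iff its distinct members are incomparable. Minimal complete sets exist iff the minimal elements of $P$ form a complete set. They are then obtained by choosing one member from each equivalence class of minimal elements. This description gives the following familiar fact.

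\begin{proposition}\label{preorders}
Let $F:P'\to P$ be a map between preordered sets such that $a\gen b$ iff $F(a)\gen F(b)$, and such that $F(P')$ is complete. Then $P$ has a minimal complete subset iff $P'$ has one, and all these subsets have the same cardinality.
\end{proposition}

\section{Syntax}

Fix $r\geq0$ and \emph{constants} $\mathsf{c}_{1},\ldots,\mathsf{c}_{r}$. Elementary unification is the case $r=0$. For $n\geq1$, let $\FOR_{n}$ be the set of formulas built from the constants and the \emph{variables} $x_{1},\ldots,x_{n}$ with $\bot$, $\neg$, $\vee$ and $\square$. The other connectives are abbreviations, and $\deg(\varphi)$ is the modal depth of $\varphi$. Variables and constants are both called \emph{atoms}.

From now on, $\Lg$ is a consistent normal modal logic containing $\Alt$. As a set of formulas, $\Lg$ is closed under uniform replacement of all atoms, constants included. It is \emph{tabular} if it is the logic of a finite frame.

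\section{Semantics}

Let $C=\{0,1\}^{r}$ and $A_{n}=C\times\{0,1\}^{n}$. A letter of $A_{n}$ gives a truth value to each atom of $\FOR_{n}$. A nonempty word $u$ over $A_{n}$ satisfies an atom if $u_{0}$ makes it true. Boolean connectives have their usual meaning, and
\[
u\models\square\varphi\quad\text{iff}\quad su=\eps\text{ or }su\models\varphi.
\]
If $\deg(\varphi)\leq m$ then the truth of $\varphi$ at $u$ depends only on $u|(m+1)$. Conversely, every local set of nonempty words is defined by a formula. Indeed, to express $u|N=w$ it suffices to describe the letters of $w$ under nested diamonds, adding $\square\bot$ at the last letter if $|w|<N$.

Let $W_{n}^{\Lg}$ be the set of nonempty words over $A_{n}$ that satisfy all of $\Lg\cap\FOR_{n}$.

\begin{proposition}\label{canonical}
\begin{enumerate}
\item $W_{n}^{\Lg}$ is closed under nonempty tails. A formula of $\FOR_{n}$ is in $\Lg$ iff it holds at all words of $W_{n}^{\Lg}$.
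\item If $u\in W_{k}^{\Lg}$ has finitely many tails, then its nonempty tails, with $s$ as partial successor function, form a frame for $\Lg$. In particular, $W_{n}^{\Lg}$ contains every word over $A_{n}$ of shape $\sh(u)$.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) Closure under tails follows from necessitation. A formula outside $\Lg$ fails at a point of the canonical model of $\Lg$, which is deterministic. The valuations along the maximal path from that point form a word of $W_{n}^{\Lg}$ refuting the formula.

(2) Let $\lambda$ replace the atoms of $\FOR_{n}$ by formulas of $\FOR_{k}$, and let $u\in W_{k}^{\Lg}$ be arbitrary. Let $v$ be the word of length $|u|$ whose letter $v_{i}$ records the truth values of these formulas at $s^{i}u$. Then $v\models\chi$ iff $u\models\lambda(\chi)$, so $v\in W_{n}^{\Lg}$. Since local sets are definable, $\lambda$ can be chosen so as to attach prescribed letters to any finitely many distinct nonempty tails of $u$. When $u$ has finitely many tails, every valuation on the frame is obtained in this way. The argument applies equally to each nonempty tail of $u$.
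\end{proof}

Thus $W_{n}^{\Lg}$ consists of all nonempty words when $\Lg=\Alt$, of all infinite words when $\Lg=\DAlt$, and of all nonempty words of length at most $e$ when $\Lg=\Alt+\square^{e}\bot$. The extensions of $\Alt$ were described by Segerberg~\cite{Seg}. We prove the part of his description that we need.

\begin{proposition}\label{dichotomy}
\begin{enumerate}
\item If $\Lg\not\subseteq\DAlt$ then there is $d\geq1$ such that, for all $k$, each word of $W_{k}^{\Lg}$ has at most $d$ nonempty tails. In this case $\Lg$ is tabular.
\item If $\Lg\subseteq\DAlt$ then $\Lg$ is $\Alt$, or $\DAlt$, or $\DAlt\cap(\Alt+\square^{e}\bot)$ for some $e\geq1$. In this case $\Lg$ is not tabular.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) Some $\chi\in\Lg$ fails at an infinite word $v$. Let $d\geq\max(1,\deg(\chi))$. If $u\in W_{k}^{\Lg}$ had more than $d$ nonempty tails, then $u,\ldots,s^{d}u$ would be nonempty and distinct. Attaching $v_{0},\ldots,v_{d}$ to them as above, we would refute an instance of $\chi$ at $u$, which is impossible. So only finitely many shapes occur. By Proposition~\ref{canonical}, $\Lg$ is the logic of the disjoint union of the corresponding frames.

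(2) Each $W_{n}^{\Lg}$ contains all infinite words. If some $W_{k}^{\Lg}$ contains a word of finite length $j$, then by Proposition~\ref{canonical} each $W_{n}^{\Lg}$ contains all nonempty words of length at most $j$. The three possibilities correspond to these lengths $j$ being unbounded, absent, or having maximum $e$. The formulas $\square^{j}x_{1}$ are pairwise inequivalent in $\Lg$, so $\Lg$ is not tabular.
\end{proof}

\section{Unification}\label{sec:unif}

We use the definitions of~\cite{BGRT20}, with constants added. An \emph{$n$-substitution} is a pair $(k,\sigma)$ where $k\geq1$ and $\sigma:\FOR_{n}\to\FOR_{k}$ is a homomorphism fixing the constants. It is an \emph{$\Lg$-unifier} of $\varphi\in\FOR_{n}$ if $\sigma(\varphi)\in\Lg$. We write $(k,\sigma)\gen(l,\tau)$, and call $\sigma$ \emph{more general} than $\tau$, if some $k$-substitution $(l,\upsilon)$ satisfies $\upsilon(\sigma(x_{i}))\leftrightarrow\tau(x_{i})\in\Lg$ for all $i\leq n$. Allowing further variables in $\upsilon$ would make no difference, since they can be replaced by $\bot$. The \emph{type} of $\varphi$ refers to this preorder on its unifiers. A rule $\varphi/\psi$ is \emph{admissible} if every unifier of $\varphi$ unifies $\psi$.

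\begin{proposition}\label{constants}
The type of a formula does not change when new constants, finitely or infinitely many, are added to the language.
\end{proposition}
\begin{proof}
Replacing the new constants in a unifier by fresh variables gives a more general unifier in the old language. Replacing them by $\bot$ in a witness $\upsilon$ shows that the preorder between old unifiers is unchanged. Now apply Proposition~\ref{preorders}.
\end{proof}

A \emph{coloured alphabet} is a finite set with a surjection $a\mapsto\bar{a}$ onto $C$; we call $\bar{a}$ the \emph{colour} of $a$. Examples are $C$ itself and the $A_{n}$. Let $A,B$ be coloured alphabets, and let $X$ be a set of nonempty words over $A$ closed under nonempty tails. A \emph{morphism} from $X$ to the words over $B$ is a length-preserving map $f$ of the form
\[
f(u)_{i}=F(s^{i}u)\qquad(i<|u|),
\]
where $F:X\to B$ is local and $F(u)$ has the colour of $u_{0}$. We always put $f(\eps)=\eps$. Morphisms commute with $s$ and are closed under composition. A colour-preserving map $A\to B$ will be called a \emph{letter map}. There always is one, and it induces a morphism.

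An $n$-substitution $(k,\sigma)$ induces a morphism $\hat{\sigma}$ from words over $A_{k}$ to words over $A_{n}$, such that $\hat{\sigma}(u)\models\psi$ iff $u\models\sigma(\psi)$. Since local sets are definable, every morphism from $W_{k}^{\Lg}$ to the words over $A_{n}$ is the restriction of some $\hat{\sigma}$. Together with Proposition~\ref{canonical}(1), this gives the following translation.

\begin{proposition}\label{dictionary}
Every morphism from $W_{k}^{\Lg}$ to the words over $A_{n}$ has its values in $W_{n}^{\Lg}$. Moreover:
\begin{enumerate}
\item $(k,\sigma)$ unifies $\varphi$ iff $\hat{\sigma}(u)\models\varphi$ for all $u\in W_{k}^{\Lg}$;
\item $(k,\sigma)\gen(l,\tau)$ iff $\hat{\tau}=\hat{\sigma}\circ h$ on $W_{l}^{\Lg}$ for some morphism $h:W_{l}^{\Lg}\to W_{k}^{\Lg}$.
\end{enumerate}
\end{proposition}

Accordingly we call morphisms unifiers, and write $g\gen f$ when $f=g\circ h$ for some morphism $h$. Composing with letter maps shows that a unifiable formula has a unifier defined on $W_{k}^{\Lg}$ for every $k\geq1$.

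\section{About tabular extensions of $\Alt$}

Assume that $\Lg\not\subseteq\DAlt$, and take $d$ from Proposition~\ref{dichotomy}. All the sets $W_{k}^{\Lg}$ are finite. The values a unifier may take at a word are constrained by the shape of that word. We build a most general unifier by using a few extra variables to record the shape.

\begin{proposition}\label{tabular}
Every $\Lg$-unifiable $\varphi\in\FOR_{n}$ has a most general unifier $(l,\sigma)$ with $l=n+\lceil\log_{2}d\rceil$.
\end{proposition}
\begin{proof}
Call a pair \emph{attainable} if it equals $(\sh(u),f(u))$ for some $k\geq1$, some unifier $f$ of $\varphi$ defined on $W_{k}^{\Lg}$, and some $u\in W_{k}^{\Lg}\cup\{\eps\}$. Let $\pi$ be the morphism induced by the projection $A_{l}\to A_{n}$. Call $v\in W_{l}^{\Lg}\cup\{\eps\}$ \emph{good} if $(\sh(v),\pi(v))$ is attainable. The word $\eps$ is good. If $v$ is good, with witnesses $f$ and $u$, then $sv$ is good, with witnesses $f$ and $su$.

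Fix a unifier $f_{0}$ defined on $W_{l}^{\Lg}$. For $v$ of shape $(t,p)$ we define $g(v)$ by induction on $t$, in such a way that $(\sh(v),g(v))$ is attainable and $g(sv)=sg(v)$.

\medskip\noindent\textbf{Case $v$ is good.} Put $g(v)=\pi(v)$. Since $sv$ is good, $g(sv)=sg(v)$.

\medskip\noindent\textbf{Case $v$ is not good and $t=0$.} Put $g(v)=f_{0}(v)$. Since $v$ is a tail of $sv$, the word $sv$ also falls under this case. Hence $g(sv)=sg(v)$.

\medskip\noindent\textbf{Case $v$ is not good and $t\geq1$.} By induction, there are a unifier $f$ and a word $u\in W_{k}^{\Lg}\cup\{\eps\}$ of shape $(t-1,p)$ with $f(u)=g(sv)$. At least two letters $b\in A_{k}$ have the colour of $v_{0}$, and at most one of them makes $bu$ an infinite word with a period. Choose one that does not. Then $\sh(bu)=\sh(v)$, so $bu\in W_{k}^{\Lg}$ by Proposition~\ref{canonical}(2). Put $g(v)=f(bu)$. Then $sg(v)=f(u)=g(sv)$.

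\medskip
The map $g$ commutes with $s$ and preserves lengths and colours. As its domain is finite, it is a morphism. Each of its values is a value of a unifier, so $g$ is a unifier.

Now let $f$ be any unifier, defined on $W_{k}^{\Lg}$. For $u\in W_{k}^{\Lg}$ of shape $(t,p)$, define $\nu(u)\in\{1,\ldots,d\}$ as follows. If $t\geq1$, let $\nu(u)=t+p$. If $t=0$, let $\nu(u)$ be the rank of $u$ among its $p$ tails in a fixed lexicographic order. Then $\nu$ is injective on the nonempty tails of any one word. Code $1,\ldots,d$ by $l-n$ bits, and define a morphism $h:W_{k}^{\Lg}\to W_{l}^{\Lg}$ by
\[
h(u)_{i}=\bigl(f(u)_{i},\nu(s^{i}u)\bigr).
\]
It is injective on the tails of $u$, so $\sh(h(u))=\sh(u)$. Also $\pi(h(u))=f(u)$. Therefore $h(u)$ is good and $g(h(u))=f(u)$. This proves $g\gen f$.
\end{proof}

\section{About unbounded deterministic frames}\label{sec:unbounded}

In this section $\Lg$ is $\Alt$ or $\DAlt$. For a coloured alphabet $A$, let $W(A)$ be the set of all words over $A$, including $\eps$, if $\Lg=\Alt$. Let it be the set of infinite words over $A$ if $\Lg=\DAlt$.

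We allow unifiers $f:W(A)\to W(A_{n})$ with arbitrary $A$, the requirement being $f(u)\models\varphi$ for all $u\neq\eps$. This changes neither types nor cardinalities. Indeed, for large $k$ there are letter maps $A\to A_{k}\to A$ whose composite is the identity, so $f$ is equivalent to a unifier defined on $W(A_{k})$.

Fix $n,m\geq1$. A \emph{window} is a word $v|(m+1)$ with $v\in W(A_{n})$ nonempty. For a morphism $f:W(A)\to W(A_{n})$, put
\[
\win(f)=\{f(u)|(m+1):u\in W(A),\ u\neq\eps\}.
\]
Sets of this form are called \emph{realizable}. If $g\gen f$ then $\win(f)\subseteq\win(g)$.

We regard a nonempty set $S$ of windows as a directed graph. The window $aq$, where $a$ is a letter, is an edge of colour $\bar{a}$ from $q$ to $(aq)|m$. Thus $v|(m+1)$ goes from $(sv)|m$ to $v|m$, and an edge is determined by its endpoints. The endpoints of the edges are the \emph{states}, and $Q$ denotes the set of states. For $\Lg=\Alt$, we call $S$ \emph{connected} if $\eps\in Q$ and every state is reachable from $\eps$. For $\Lg=\DAlt$, we call $S$ \emph{connected} if every state is reachable from every state.

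If $S=\win(f)$ then $Q=\{f(u)|m:u\in W(A)\}$, and $S$ is connected. To see this, choose $M$ such that $f(u)|m$ depends only on $u|M$. For $\Alt$, the tails of $u|M$ give a path from $\eps$ to $f(u)|m$. For $\DAlt$, the tails of $(u|M)u'$ give a path from $f(u')|m$ to $f(u)|m$.

\medskip
Let $S$ be connected. We now describe morphisms by rules that say how to move from \emph{every} state. A \emph{move of colour $c$} is a map $\mu:Q\to Q$ such that, for each $q\in Q$, there is an edge of colour $c$ from $q$ to $\mu(q)$. Let $\Theta_{c}$ be the set of these moves. A \emph{schedule} over $A$ is a local function $\theta$ assigning to each nonempty $u\in W(A)$ a move $\theta_{u}$ with the colour of $u_{0}$. For finite $j\leq|u|$ put
\[
\theta_{u}^{j}=\theta_{u}\circ\theta_{su}\circ\cdots\circ\theta_{s^{j-1}u},
\]
which is the identity when $j=0$. A \emph{controller} for $S$ with \emph{delay} $N\geq1$ is a schedule such that $\theta_{u}^{N}$ is a constant map whenever $|u|\geq N$. It \emph{drives} a morphism $f:W(A)\to W(A_{n})$ if all the words $f(u)|m$ are states and
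\[
f(u)|m=\theta_{u}\bigl(f(su)|m\bigr)\qquad\text{for all }u\neq\eps.
\]
Lemmas~\ref{drive} and~\ref{switch} are proved in the Appendix.

\begin{lemma}\label{drive}
\begin{enumerate}
\item Each controller $\theta$ drives a morphism $f$, and $\win(f)\subseteq S$. Suppose that $X\subseteq W(A)$ is closed under tails and that $z:X\to Q$ satisfies $z(u)=\theta_{u}(z(su))$ for $u\neq\eps$, and $z(\eps)=\eps$ if $\eps\in X$. Then $z(u)=f(u)|m$ on $X$.
\item Each morphism $f$ with $\win(f)=S$ is driven by a controller.
\item If $\theta$ has delay $N$ and drives $f$, and $h:W(B)\to W(A)$ is a morphism, then $u\mapsto\theta_{h(u)}$ is a controller with delay $N$ driving $f\circ h$.
\end{enumerate}
\end{lemma}

By the last item, if $S$ has a controller over one coloured alphabet then it has one over every coloured alphabet.

\begin{lemma}\label{switch}
Let $\theta$ be a controller and $\eta$ a schedule over $A$. Let $G\subseteq W(A)$ be a local set of nonempty words. Suppose that, for some $K\geq1$, the map $\eta_{u}^{K}$ is constant whenever $u,\ldots,s^{K-1}u\in G$. Then there is a controller $\zeta$ such that $\zeta_{u}=\theta_{u}$ if $u\notin G$, and $\zeta_{u}=\eta_{u}$ if all nonempty tails of $u$ are in $G$.
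\end{lemma}

We apply Lemma~\ref{switch} three times. First, unification is filtering among morphisms with the same windows.

\begin{proposition}\label{glue}
If $\win(f)=\win(f')=S$ then there is a morphism $g$ with $\win(g)=S$, $g\gen f$ and $g\gen f'$.
\end{proposition}
\begin{proof}
Let $f,f'$ be defined on $W(A),W(A')$, and let $B$ be the disjoint union of $A$ and $A'$. Take controllers driving $f$ and $f'$. Extend them to controllers $\theta$ and $\eta$ over $B$, using letter maps $B\to A$ and $B\to A'$ that are the identity on $A$ and $A'$ respectively. Apply Lemma~\ref{switch} to the set $G$ of words with first letter in $A'$, and let $g$ be driven by $\zeta$. We have $\zeta=\theta$ on $W(A)$ and $\zeta=\eta$ on $W(A')$. By Lemma~\ref{drive}(1), $g$ restricts to $f$ and to $f'$, and $\win(g)\subseteq S$. The three assertions follow.
\end{proof}

Secondly, a morphism can be steered at will for any prescribed finite time. When $S$ has a controller, each $\Theta_{c}$ is nonempty, so the disjoint union $\Theta$ of the $\Theta_{c}$ is a coloured alphabet. Moreover, every edge $q\to q'$ is then part of a move: take a move of its colour and change the value at $q$ to $q'$.

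\begin{proposition}\label{free}
Suppose that $S$ is connected and has a controller. Let $K\geq|Q|$, and let $B$ be the disjoint union of $C$ and $\Theta$. There are a morphism $f$ on $W(B)$ with $\win(f)=S$ and a word $u^{*}\in W(B)$ such that, for all $j\leq K$ and $\mu_{1},\ldots,\mu_{j}\in\Theta$,
\[
f(\mu_{1}\ldots\mu_{j}u^{*})|m=(\mu_{1}\circ\cdots\circ\mu_{j})\bigl(f(u^{*})|m\bigr).
\]
Consequently, a nonempty set of windows is realizable iff it is connected and has a controller.
\end{proposition}
\begin{proof}
Let $\theta$ be a controller over $B$ with delay $N$. Put $\eta_{u}=u_{0}$ if $u_{0}\in\Theta$, and $\eta_{u}=\theta_{u}$ otherwise. Let $G$ consist of the nonempty $u$ such that, for some $j\leq K$, no letter of $(s^{j}u)|N$ is in $\Theta$. If $u,\ldots,s^{K+N-1}u\in G$ then $|u|\geq K+N$, and $\eta_{u}^{K+N}$ has a constant factor $\theta_{s^{j}u}^{N}$. So Lemma~\ref{switch} gives a controller $\zeta$. Let $f$ be driven by $\zeta$.

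Take $u^{*}=\eps$ for $\Alt$, and any infinite word over $C$ for $\DAlt$. For $j\leq K$, all nonempty tails of $\mu_{1}\ldots\mu_{j}u^{*}$ are in $G$. This gives the displayed equation. By connectedness, each edge is the last edge of a path of length at most $|Q|$ from $f(u^{*})|m$. Hence $\win(f)=S$. The remaining half of the last assertion follows from Lemma~\ref{drive}(2) and the connectedness of realizable sets.
\end{proof}

Consider now the following game on $S$. A pursuer and an evader each occupy a state. In each round the evader follows an edge, and the pursuer answers with an edge of the same colour. The pursuer wins when their states coincide. Formally, define relations $E_{j}$ on $Q$ as follows:
\begin{itemize}
\item $E_{0}$ is equality;
\item $(y,q)\in E_{j+1}$ iff for each edge $q\to q'$ there is an edge $y\to y'$ of the same colour with $(y',q')\in E_{j}$.
\end{itemize}
We have $E_{0}\subseteq E_{1}$, so the sequence increases, and it is constant from $j=|Q|^{2}$ on. We call $S$ \emph{capturing} if $E_{j}=Q\times Q$ for some $j$.

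\begin{proposition}\label{game}
For realizable $S$, the following are equivalent:
\begin{enumerate}
\item $S$ is capturing;
\item there is a morphism $\rho:W(A_{n})\to W(A_{n})$ with $\win(\rho)=S$ such that $\rho\circ f=f$ whenever $\win(f)\subseteq S$;
\item there is a morphism $g$ with $\win(g)=S$ such that $g\gen f$ whenever $\win(f)=S$.
\end{enumerate}
\end{proposition}
\begin{proof}
$(1)\Rightarrow(2)$. Choose $K\geq1$ with $E_{K}=Q\times Q$, and let $\rk(y,q)$ be the least $j$ with $(y,q)\in E_{j}$. Let $G=\{v\in W(A_{n}):v|(m+1)\in S\}$. For $v\in G$ there is an edge from $(sv)|m$ to $v|m$. So we can choose a move $\eta_{v}$ of the same colour, depending only on this edge, such that for all $y\in Q$,
\[
\rk\bigl(\eta_{v}(y),v|m\bigr)\leq\max\bigl(0,\rk(y,(sv)|m)-1\bigr).
\]
For the other nonempty $v$, let $\eta_{v}$ be a fixed move of the right colour. If $v,\ldots,s^{K-1}v\in G$ then $\eta_{v}^{K}$ is constant with value $v|m$. Apply Lemma~\ref{switch} with any controller $\theta$ over $A_{n}$, and let $\rho$ be driven by $\zeta$.

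Let $X$ be the set of $v\in W(A_{n})$ all of whose nonempty tails are in $G$. For nonempty $v\in X$ we have $\zeta_{v}((sv)|m)=v|m$. By Lemma~\ref{drive}(1), $\rho(v)|m=v|m$ on $X$. Since $X$ is closed under tails, $\rho$ is the identity on $X$. If $\win(f)\subseteq S$ then $f$ has its values in $X$, so $\rho\circ f=f$. Taking $f$ with $\win(f)=S$ shows that $\win(\rho)=S$.

\medskip\noindent$(2)\Rightarrow(3)$. Take $g=\rho$.

\medskip\noindent$(3)\Rightarrow(1)$. Let $N$ be the delay of a controller driving $g$. Take $f$ and $u^{*}$ from Proposition~\ref{free} with $K=|Q|+N$, and write $z(u)=f(u)|m$. Since $g\gen f$, Lemma~\ref{drive}(3) shows that $f$ is driven by a controller $\xi$ with the \emph{same} delay $N$.

Let $y,q\in Q$. By connectedness there is a word $u=\mu_{1}\ldots\mu_{j}u^{*}$ with $j<|Q|$ and $z(u)=q$. We claim that, for all words $w$ over $\Theta$ of length $i\leq N$,
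\[
\bigl(\xi_{wu}^{i}(y),z(wu)\bigr)\in E_{N-i}.
\]
We use downward induction on $i$. For $i=N$, the map $\xi_{wu}^{N}$ is constant and sends $z(u)$ to $z(wu)$, so the two components are equal. Let $i<N$ and consider an edge $z(wu)\to q'$. Choose a move $\mu$ containing this edge. By Proposition~\ref{free}, $z(\mu wu)=q'$. The move $\xi_{\mu wu}$ has the colour of $\mu$ and sends $\xi_{wu}^{i}(y)$ to $y'=\xi_{\mu wu}^{i+1}(y)$. By the induction hypothesis, $(y',q')\in E_{N-i-1}$. This proves the claim. For $i=0$ it says that $(y,q)\in E_{N}$.
\end{proof}

\section{Main result}\label{sec:main}

Let $\varphi\in\FOR_{n}$ and $m\geq\max(1,\deg(\varphi))$. For $\Lg\in\{\Alt,\DAlt\}$, let $S_{\varphi}$ be the set of windows $v|(m+1)$ such that $v\models\varphi$. A morphism $f$ unifies $\varphi$ iff $\win(f)\subseteq S_{\varphi}$.

\begin{proposition}\label{criterion}
Let $\Lg$ be $\Alt$ or $\DAlt$, and let $\varphi$ be $\Lg$-unifiable. Let $S_{1},\ldots,S_{t}$ be the maximal realizable subsets of $S_{\varphi}$. If all of them are capturing, then $\varphi$ has a minimal complete set of $t$ unifiers. Otherwise $\varphi$ is nullary.
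\end{proposition}
\begin{proof}
Suppose that all $S_{i}$ are capturing, and take $\rho_{i}$ from Proposition~\ref{game}(2). Each $\rho_{i}$ is a unifier. Every unifier $f$ satisfies $\win(f)\subseteq S_{i}$ for some $i$, and then $\rho_{i}\gen f$. If $\rho_{i}\gen\rho_{j}$ then $S_{j}\subseteq S_{i}$, so $i=j$. Thus $\{\rho_{1},\ldots,\rho_{t}\}$ is minimal and complete.

Conversely, suppose that $\varphi$ has a minimal complete set $\Sigma$, and fix $i$. Choose $g\in\Sigma$ more general than some morphism realizing $S_{i}$. By maximality, $\win(g)=S_{i}$. Let $f$ be any morphism with $\win(f)=S_{i}$. Proposition~\ref{glue} gives a unifier $g'$ with $g'\gen g$ and $g'\gen f$. Choose $g''\in\Sigma$ with $g''\gen g'$. Then $g''\gen g$, so $g''=g$ by minimality, and hence $g\gen f$. By Proposition~\ref{game}, $S_{i}$ is capturing.
\end{proof}

\begin{proposition}\label{example}
The formula $\varphi_{0}$ is nullary in $\Alt$ and in $\DAlt$.
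\end{proposition}
\begin{proof}
By Proposition~\ref{constants} we may assume $r=0$. Take $n=1$ and $m=2$. Then $S=S_{\varphi_{0}}$ consists of all windows except $010$ and $101$. The edges leaving states of length $2$ are
\[
00\to00,\quad00\to10,\quad10\to11,\quad11\to11,\quad11\to01,\quad01\to00.
\]
For $\Alt$ there are also the edges $\eps\to a$ and $a\to ba$, for $a,b\in\{0,1\}$. In both cases $S$ is connected. Let $\mu(10)=11$, and let $\mu(q)=(0q)|2$ for all other states. Then $\mu$ is a move and $\mu\circ\mu\circ\mu$ is constant, so the schedule with constant value $\mu$ is a controller. By Proposition~\ref{free}, $S$ is realizable. Hence it is the only maximal realizable subset of $S_{\varphi_{0}}$.

We show by induction on $j$ that the only possible pairs of distinct states of length $2$ in $E_{j}$ are $(00,01)$ and $(11,10)$. This is clear for $j=0$. Let $(y,q)\in E_{j+1}$, with $y$ and $q$ of length $2$. By the symmetry exchanging $0$ and $1$, there are two cases.

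\medskip\noindent\textbf{Case $q=01$.} The edge $01\to00$ forces an edge $y\to00$. So $y$ is $00$ or $01$.

\medskip\noindent\textbf{Case $q=00$.} The edge $00\to00$ again shows that $y$ is $00$ or $01$. The edge $00\to10$ forces an edge from $y$ to $10$ or to $11$. So $y=00$.

\medskip
Thus $S$ is not capturing, and Proposition~\ref{criterion} applies.
\end{proof}

We can now give the classification. Its last item uses one further fact, proved in Section~\ref{sec:test}: it is decidable whether a connected set of windows has a controller.

\begin{proposition}\label{main}
Let $\Lg$ be a consistent normal extension of $\Alt$. The following hold for elementary unification and for unification with constants.
\begin{enumerate}
\item If $\Lg$ is tabular, that is, if $\Lg\not\subseteq\Alt+\lozenge\top$, then every $\Lg$-unifiable formula is unitary.
\item If $\Lg$ is not tabular then $\varphi_{0}$ is nullary in $\Lg$, and no formula is infinitary in $\Lg$.
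\item For each fixed $\Lg$, there is an algorithm that decides whether a formula is unifiable and, if so, finds its type and computes a minimal complete set of unifiers when one exists. Admissibility of rules in $\Lg$ is decidable.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) This follows from Propositions~\ref{dichotomy} and~\ref{tabular}.

(2) For $\Alt$ and $\DAlt$, use Propositions~\ref{criterion} and~\ref{example}. By Proposition~\ref{dichotomy}, the remaining case is $\Lg=\DAlt\cap\Lg'$ with $\Lg'=\Alt+\square^{e}\bot$ and $e\geq1$. Then $W_{k}^{\Lg}$ is the disjoint union of $W_{k}^{\DAlt}$ and $W_{k}^{\Lg'}$. Morphisms respect the two parts, and $u|(e+1)$ determines the part containing $u$. So a morphism on $W_{k}^{\Lg}$ is an arbitrary pair $(f,f')$ of morphisms on the parts. The pair is a unifier iff both components are, and pairs are compared componentwise.

Let $\varphi$ be $\Lg$-unifiable. By (1) it has a most general $\Lg'$-unifier $g'$. Send each $\DAlt$-unifier $f$ to $(f,g')$, after adding unused variables to one component if necessary. This map satisfies the hypotheses of Proposition~\ref{preorders}. Therefore $\varphi$ has the same type in $\Lg$ as in $\DAlt$, and minimal complete sets are carried to minimal complete sets. This applies to $\varphi_{0}$, which is unified by $x_{1}\mapsto\bot$.

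(3) Suppose first that $\Lg$ is tabular. The finite sets $W_{k}^{\Lg}$ can be computed from the finite list of shapes occurring in them. Take $l$ as in Proposition~\ref{tabular} and list the unifiers $W_{l}^{\Lg}\to W_{n}^{\Lg}$ of $\varphi$. If there are none, $\varphi$ is not unifiable and every rule $\varphi/\psi$ is admissible. Otherwise we can find one that is more general than all those listed, and by Proposition~\ref{tabular} it is a most general unifier. For $\psi\in\FOR_{n}$, the rule $\varphi/\psi$ is admissible iff this unifier unifies $\psi$.

Suppose next that $\Lg$ is $\Alt$ or $\DAlt$. By Propositions~\ref{free} and~\ref{test}, we can list the realizable subsets of $S_{\varphi}$; there is one iff $\varphi$ is unifiable. Computing the relations $E_{j}$ then gives the type of $\varphi$. The constructions in Proposition~\ref{test}, Lemma~\ref{switch} and Lemma~\ref{drive}(1) are effective, so the $\rho_{i}$ can be computed. If $m$ also bounds $\deg(\psi)$, then $\varphi/\psi$ is admissible iff every realizable subset of $S_{\varphi}$ is contained in $S_{\psi}$.

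Finally let $\Lg=\DAlt\cap\Lg'$ as above. A formula is unifiable iff it is unifiable in both $\DAlt$ and $\Lg'$, and the reduction in (2) is effective. A rule is admissible iff its premise is not $\Lg$-unifiable or the rule is admissible in both logics.
\end{proof}

\section{Definition of the test used in Section~\ref{sec:main}}\label{sec:test}

We keep the notation of Section~\ref{sec:unbounded}. Let $S$ be connected and let $N=2^{|Q|}$. Let $H_{0}$ be the set of singletons of $Q$. Let $H_{j+1}$ be the set of nonempty $P\subseteq Q$ such that for each $c\in C$ there is $\mu\in\Theta_{c}$ with $\mu(P)\in H_{j}$.

The two conditions below are variants of the power-connectedness and cycle-connectedness used by van Gool, Marti and Sweering for $\DAlt$; see~\cite{vG}. We give a full proof in terms of controllers, which covers $\Alt$ as well.

\begin{proposition}\label{test}
$S$ has a controller iff the following decidable conditions hold:
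\begin{itemize}
\item[(a)] $Q\in H_{N}$;
\item[(b)] for each word $c_{0}\ldots c_{p-1}$ over $C$ with $1\leq p<N$, there are $\mu_{i}\in\Theta_{c_{i}}$ such that the $|Q|$-th iterate of $\mu_{0}\circ\cdots\circ\mu_{p-1}$ is constant.
\end{itemize}
In that case a controller can be computed.
\end{proposition}
\begin{proof}
Suppose that $\theta$ is a controller over $C$ with delay $M$. Each $\Theta_{c}$ is nonempty, so the sequence $(H_{j})$ increases and is constant from $j=N$ on. Fix an infinite word $u$. Downward induction on $i\leq M$ gives $\theta_{wu}^{i}(Q)\in H_{M-i}$ for all $w$ of length $i$. The case $i=0$ yields (a). For (b), let $u$ be the infinite repetition of $c_{0}\ldots c_{p-1}$ and put $\mu_{i}=\theta_{s^{i}u}$. Some iterate of $\mu_{0}\circ\cdots\circ\mu_{p-1}$ is constant. The images of the iterates decrease strictly until they stabilize, so the $|Q|$-th iterate is constant.

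Conversely, assume (a) and (b). We prepare two families of moves.

Put $P_{\eps}=Q$. For $|w|<N$ and $c\in C$, use (a) to choose inductively $\alpha_{cw}\in\Theta_{c}$ such that $P_{cw}=\alpha_{cw}(P_{w})$ is in $H_{N-|w|-1}$. Then
\begin{equation}\label{alpha}
\alpha_{w}\circ\alpha_{sw}\circ\cdots\circ\alpha_{s^{N-1}w}\text{ is constant whenever }|w|=N.
\end{equation}

Let $\Pi$ be the finite set of infinite words over $C$ with a period smaller than $N$. In each $s$-orbit of $\Pi$ choose a word $v$, say of least period $p$. Apply (b) to $v|p$ and put $\beta_{s^{i}v}=\mu_{i}$ for $i<p$. Let $K=N(|Q|+1)$. Then
\begin{equation}\label{beta}
\beta_{v}\circ\beta_{sv}\circ\cdots\circ\beta_{s^{K-1}v}\text{ is constant for all }v\in\Pi,
\end{equation}
because this composite contains $|Q|$ consecutive copies of $\mu_{0}\circ\cdots\circ\mu_{p-1}$.

Two words $v,v'\in\Pi$ with the same first $2N-2$ letters are equal. Indeed, let $p,p'<N$ be their periods. For $i<p$ we have $v_{i+p'}=v'_{i+p'}=v'_{i}=v_{i}$. So $v$ also has period $p'$, and $v=v'$.

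Take $D$ and $Z$ from Proposition~\ref{markers}. Define a schedule $\theta$ over $C$ by the first clause that applies:
\begin{itemize}
\item if $s^{j}u\in Z$ for some $j<N$, necessarily unique, then $\theta_{u}=\alpha_{u|(j+1)}$;
\item if $u|2N=v|2N$ for some $v\in\Pi$, necessarily unique, then $\theta_{u}=\beta_{v}$;
\item otherwise $\theta_{u}=\alpha_{u|1}$.
\end{itemize}
Let $J=D+3N+K$ and $M=J+2D$. We show that $\theta_{u}^{M}$ is constant when $|u|\geq M$.

\medskip\noindent\textbf{Case $s^{j}u\in Z$ for some $j$ with $N\leq j<J$.} The moves at $s^{j-N+1}u,\ldots,s^{j}u$ are given by the first clause. They form the composite~\eqref{alpha} for $w=(s^{j-N+1}u)|N$.

\medskip\noindent\textbf{Case there is no such $j$.} Apply Proposition~\ref{markers}(2) to $s^{i}u$ for $N\leq i<N+K$. It shows that, for $D+2N\leq l<D+2N+K$, there is $v^{l}\in\Pi$ with $(s^{l}u)|2N=v^{l}|2N$. Since $l+N\leq J$, the first clause does not apply at $s^{l}u$, so $\theta_{s^{l}u}=\beta_{v^{l}}$. For consecutive indices in this range, $v^{l+1}$ and $sv^{l}$ share their first $2N-1$ letters and are therefore equal. So these $K$ moves form a composite~\eqref{beta}.

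\medskip
In both cases $\theta_{u}^{M}$ has a constant factor. Hence $\theta$ is a controller.
\end{proof}

\section{Conclusion}

A consistent normal extension of $\Alt$ is unitary if it is tabular and nullary otherwise, whether or not constants are allowed. None of these logics has an infinitary formula, and in each of them the type of a formula is computable. We leave the following questions open:
\begin{description}
\item[1.] find the exact complexity of deciding whether a formula has a most general unifier in $\Alt$ and in $\DAlt$;
\item[2.] give explicit bases for the admissible rules of these two logics, with and without constants;
\item[3.] classify by unification type the logics with several deterministic modalities.
\end{description}
For the last question, words have to be replaced by trees. Both Proposition~\ref{tabular} and Lemma~\ref{switch} rely on each point having at most one successor, so their proofs do not carry over.

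\begin{thebibliography}{99}
\bibitem{BF} F.~Baader and O.~Fern\'andez Gil. The unification type of an equational theory may depend on the instantiation preorder. In \emph{FSCD 2025}, LIPIcs 337, article 8, 2025.
\bibitem{BGh} F.~Baader and S.~Ghilardi. Unification in modal and description logics. \emph{Logic Journal of the IGPL} 19:705--730, 2011.
\bibitem{BR} S.~Babenyshev and V.~Rybakov. Unification in linear temporal logic LTL. \emph{Annals of Pure and Applied Logic} 162:991--1000, 2011.
\bibitem{BGe} P.~Balbiani and \c{C}.~Gencer. KD is nullary. \emph{Journal of Applied Non-Classical Logics} 27:196--205, 2017.
\bibitem{BGRT20} P.~Balbiani, \c{C}.~Gencer, M.~Rostamigiv and T.~Tinchev. About the unification types of the modal logics determined by classes of deterministic frames. arXiv:2004.07904, 2020.
\bibitem{BGRT23} P.~Balbiani, \c{C}.~Gencer, M.~Rostamigiv and T.~Tinchev. Remarks about the unification types of some locally tabular normal modal logics. \emph{Logic Journal of the IGPL} 31, 2023.
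\bibitem{BT} P.~Balbiani and T.~Tinchev. Unification in modal logic $Alt_{1}$. In \emph{Advances in Modal Logic} 11, pages 117--134, 2016.
\bibitem{DKW} W.~Dzik, S.~Kost and P.~Wojtylak. Finitary unification in locally tabular modal logics characterized. \emph{Annals of Pure and Applied Logic} 173, 2022.
\bibitem{Ghi} S.~Ghilardi. Best solving modal equations. \emph{Annals of Pure and Applied Logic} 102:183--198, 2000.
\bibitem{vG} S.~van Gool. Unification for temporal logic via duality and automata. Abstract, \emph{TACL 2024}.
\bibitem{Jer} E.~Je\v{r}\'abek. Blending margins: the modal logic K has nullary unification type. \emph{Journal of Logic and Computation} 25:1231--1240, 2015.
\bibitem{Kri} W.~Krieger. On the subsystems of topological Markov chains. \emph{Ergodic Theory and Dynamical Systems} 2:195--202, 1982.
\bibitem{Luk} N.~V.~Lukashov. Unification and admissible rules in modal logics $\mathsf{K}+\square^{n}\bot$. arXiv:2612.29016, 2026.
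\bibitem{NW} R.~Nowakowski and P.~Winkler. Vertex-to-vertex pursuit in a graph. \emph{Discrete Mathematics} 43:235--239, 1983.
\bibitem{PS} L.~Poirier and V.~Salo. Contractible subshifts. arXiv:2401.16774, 2024.
\bibitem{Seg} K.~Segerberg. Modal logics with functional alternative relations. \emph{Notre Dame Journal of Formal Logic} 27:504--522, 1986.
\end{thebibliography}

\section*{Appendix}

\begin{proof}[Proof of Proposition~\ref{markers}]
List as $w^{1},\ldots,w^{t}$ the words of length $2N$ with no period smaller than $N$. Mark positions of a two-sided sequence over $C$ in $t$ stages. At stage $j$, mark each position at which $w^{j}$ begins, unless a position at distance less than $N$ was marked at an earlier stage.

Two occurrences of $w^{j}$ cannot begin at a positive distance less than $N$, since that distance would be a period of $w^{j}$. So distinct marks are at distance at least $N$. Also, wherever some $w^{j}$ begins, there is a mark at distance less than $N$. By induction on the stages, whether a position is marked depends only on the letters at distance at most $D=(t+1)N$ from it.

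Let $Z$ consist of the words $u$ with $|u|>2D$ such that position $D$ is marked in the two-sided extensions of $u|(2D+1)$. This set is local and satisfies (1). Under the hypothesis of (2), the positions $D,\ldots,D+2N-1$ of a two-sided extension of $u$ are unmarked. So no $w^{j}$ begins at position $D+N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{drive}]
(1) Let $N$ be the delay of $\theta$. If $|u|\geq N$, let $z^{*}(u)$ be the value of the constant map $\theta_{u}^{N}$. If $|u|<N$, let $z^{*}(u)=\theta_{u}^{|u|}(\eps)$. The function $z^{*}$ is local and satisfies $z^{*}(u)=\theta_{u}(z^{*}(su))$ for $u\neq\eps$. Any $z$ as in the statement agrees with $z^{*}$ on $X$, as one sees by unfolding its recursion $\min(N,|u|)$ times.

For $u\neq\eps$, the state $z^{*}(u)$ is the target of an edge from $z^{*}(su)$ with the colour of $u_{0}$. So it has a first letter $F(u)$ of that colour, and
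\[
F(u)z^{*}(su)\in S,\qquad z^{*}(u)=\bigl(F(u)z^{*}(su)\bigr)|m.
\]
Let $f$ be the morphism given by $f(u)_{i}=F(s^{i}u)$. Induction on $j\leq m$ gives $f(u)|j=z^{*}(u)|j$ for all $u$. Hence $\theta$ drives $f$, and $f(u)|(m+1)=F(u)z^{*}(su)\in S$ for $u\neq\eps$.

(2) Write $z(u)=f(u)|m$, and choose $M\geq1$ such that $z(u)$ depends only on $u|M$. Recall that $z$ maps $W(A)$ onto $Q$. For $q\in Q$ and $u\in W(A)$, let $\kappa(q,u)$ be the largest $j\leq M$ such that some $v\in W(A)$ satisfies $z(v)=q$ and $v|j=u|j$. Then $\kappa(q,u)=M$ iff $q=z(u)$.

Choose a witness $v$ for $\kappa(q,u)$ depending only on $q$ and $u|M$. For $a\in A$ put $\theta_{au}(q)=z(av)$. The window $f(av)|(m+1)$ is an edge of colour $\bar{a}$ from $q$ to $z(av)$, so $\theta$ is a schedule. Since $v|j=u|j$ implies $(av)|(j+1)=(au)|(j+1)$,
\[
\kappa\bigl(\theta_{au}(q),au\bigr)\geq\min\bigl(M,\kappa(q,u)+1\bigr).
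\]
It follows that $\theta_{au}(z(u))=z(au)$, and that $\theta_{u}^{M}$ is constant with value $z(u)$ when $|u|\geq M$. So $\theta$ is a controller driving $f$.

(3) The morphism $h$ preserves lengths and colours and commutes with $s$, and each function $u\mapsto h(u)|j$ is local. So $\xi_{u}=\theta_{h(u)}$ defines a schedule with $\xi_{u}^{N}=\theta_{h(u)}^{N}$. The equation saying that $\xi$ drives $f\circ h$ at $u$ is the equation saying that $\theta$ drives $f$ at $h(u)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{switch}]
Let $N$ be the delay of $\theta$. Put $\zeta_{u}=\eta_{u}$ if all nonempty words among $u,\ldots,s^{N-1}u$ are in $G$, and $\zeta_{u}=\theta_{u}$ otherwise. This is a schedule satisfying the two required equalities. We show that it is a controller with delay $2N+K$. Let $|u|\geq2N+K$.

\medskip\noindent\textbf{Case $s^{j}u\notin G$ for some $j$ with $N\leq j<2N+K$.} Then $\zeta$ agrees with $\theta$ at $s^{j-N+1}u,\ldots,s^{j}u$. So $\zeta_{u}^{2N+K}$ has the constant factor $\theta_{s^{j-N+1}u}^{N}$.

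\medskip\noindent\textbf{Case there is no such $j$.} Then the words $s^{N}u,\ldots,s^{N+K-1}u$ are in $G$, and $\zeta$ agrees with $\eta$ at each of them. So $\zeta_{u}^{2N+K}$ has the constant factor $\eta_{s^{N}u}^{K}$.
\end{proof}

\end{document}
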